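\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbf R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Fb}{\overline F}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Sharp Escape Probability of Variable Bregman Stochastic Coordinate Descent Method under a Local Level-set Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A local error bound controls a randomized method only while the iterates stay in the region where it holds. We estimate the probability of leaving that region for variable Bregman stochastic coordinate descent (VBSCD) with block-separable kernels, applied to a smooth function plus a separable semi-convex one. Suppose the level-set subdifferential error bound holds within distance $r$ of the initial point. Let $\delta$ be the initial optimality gap, $a$ the sufficient decrease constant, and $H=ar^2/\delta$. Under uniform sampling the escape probability is at most $2^{-(H-31\kappa)_+}$, where $\kappa$ is an explicit condition number. Neither the dimension nor the number of blocks enters the bound. For the Euclidean kernel, equal bounds on block smoothness and semi-convexity, and an explicit range of step sizes and error bound constants, we construct problems with escape probability at least $2^{-(H-\kappa/48)_+}$. Thus the leading exponent is exact and the correction has the right order. The expected gap decreases linearly down to a floor with the same exponent, and the examples attain this exponent too. In particular, the almost sure confinement and the linear convergence in expectation asserted by Zhao and Zhu fail from starting points arbitrarily close to a global minimum. As $\delta\to0$, the upper bound keeps its leading exponent under any Kurdyka--{\L}ojasiewicz inequality.
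\end{abstract}

\section{Introduction}
We study randomized block methods for the composite problem
\[
\mbox{(P)}\qquad \min_{x\in\RR^n}\ F(x)=f(x)+g(x),\qquad g(x)=\sum_{i=1}^N g_i(x_i),
\]
with $N\ge2$ blocks $x_i\in\RR^{n_i}$. Neither $f$ nor $g$ need be convex.

Zhao and Zhu~\cite{ZZ} analyze such a method under an error bound that holds near one point only. Their Theorem~4.3 asserts that a run started close enough to a global minimum never leaves the region of the error bound, and that its expected gap tends to zero linearly. We show that both assertions hold only up to an exponentially small error, and we find the exponent.

\subsection{Notations and assumptions}
Norms are Euclidean, $\partial$ is the limiting subdifferential, $t_+=\max\{t,0\}$, and $[F\le\Fb]=\{x: F(x)\le\Fb\}$. The optimal value of (P) is $F^*$.

\begin{assumption}\label{a1}
\begin{itemize}
\item[{\rm(i)}] The gradient of $f:\RR^n\to\RR$ is $L$-Lipschitz. Each $\nabla_if$ is $L_b$-Lipschitz as a function of $x_i$ alone, where $L_b\le L$.
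\item[{\rm(ii)}] Each $g_i$ is proper and lower semicontinuous, and $g_i+\frac\rho2\|\cdot\|^2$ is convex, where $\rho\ge0$.
\end{itemize}
\end{assumption}

Iteration $k$ uses a step size $\epsilon^k$ and a kernel $K^k$. Both may depend on the indices drawn before iteration $k$. Write $D^k(x,y)=K^k(y)-K^k(x)-\langle\nabla K^k(x),y-x\rangle$.

\begin{assumption}\label{a2}
\begin{itemize}
\item[{\rm(i)}] $K^k(x)=\sum_iK_i^k(x_i)$ is $m$-strongly convex and has an $M$-Lipschitz gradient.
\item[{\rm(ii)}] $0<\underline\epsilon\le\epsilon^k\le\overline\epsilon$ and $\overline\epsilon\max\{L,\rho\}<m$.
\end{itemize}
\end{assumption}

Separability of the kernel ensures that a step changes one block only, a property that \cite[Lemma~2.1]{ZZ} also uses. In~\cite{ZZ}, $g$ is moreover continuous and $F$ is level-bounded. Our upper bounds need neither property, and our examples have both.

\subsection{The VBSCD method}
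Fix positive probabilities $p_1,\dots,p_N$. The method of~\cite{ZZ} is the uniform case $p_i=1/N$.

\medskip\hrule\smallskip
\noindent{\bf VBSCD.} Given $x^0\in\operatorname{dom}F$, for $k=0,1,\dots$ draw $i=i(k)$ with probability $p_i$, independently of the past, and set
\[
x^{k+1}=\arg\min_x\Big\{\langle\nabla_if(x^k),(x-x^k)_i\rangle+g_i(x_i)+\frac1{\epsilon^k}D^k(x^k,x)\Big\}.
\]
\hrule\medskip

\noindent We use the constants
\begin{equation}\label{const}
a=\frac m{\overline\epsilon}-\frac{L_b+\rho}2>0,\qquad A=L+\frac M{\underline\epsilon},\qquad q=\frac{p_{\min}}{p_{\max}},\qquad\beta=\log(1+q).
\end{equation}
Note that $q\log2\le\beta\le\min\{q,\log2\}$.

\subsection{Local error bounds and the escape event}
Fix a level $\Fb=F(\overline x)<F(x^0)$ and a radius $r>0$. Put
\[
\delta=F(x^0)-\Fb,\qquad H=\frac{ar^2}\delta,
\]
\[
\mathbb B=\{x:\|x-x^0\|<r\},\qquad\mathfrak B=\{x\in\mathbb B:\Fb<F(x)\le\Fb+\delta\}.
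\]

\begin{definition}[Level-set subdifferential error bound (LS-EB) \cite{ZD,ZZ}]
LS-EB holds on $\mathfrak B$ with constant $c_0$ if
$\dist(x,[F\le\Fb])\le c_0\dist(0,\partial F(x))$ for all $x\in\mathfrak B$.
\end{definition}

If the condition of~\cite{ZZ} holds at $\overline x$ with radius $\eta>\|x^0-\overline x\|$ and level width $\nu>\delta$, then this one holds with $r=\eta-\|x^0-\overline x\|$. The associated condition number is
\begin{equation}\label{kappa}
\kappa=1+\frac{L+c_1A^2}a,\qquad\mbox{where}\quad c_1=c_0+\frac{L+\rho}2c_0^2 .
\end{equation}

\begin{definition}[Kurdyka--{\L}ojasiewicz inequality (KL) \cite{ABS}]
Let $\varphi$ be continuous and concave on $[0,\delta]$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\delta]$. KL holds on $\mathfrak B$ with $\varphi$ if
$\varphi'(F(x)-\Fb)\dist(0,\partial F(x))\ge1$ for all $x\in\mathfrak B$.
\end{definition}

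Neither condition says anything below the level $\Fb$. We therefore define the \emph{escape event} as
\[
\mathcal E=\{\mbox{there is $k$ with }\|x^k-x^0\|\ge r\mbox{ and }F(x^k)\ge\Fb\}.
\]
When $\Fb=F^*$, this is just the event that some iterate lies outside $\mathbb B$.

\subsection{Related works}
A deterministic descent method started near a global minimum with the KL property stays near it~\cite{ABS}. KL arguments also apply to block methods that visit every block within a fixed number of steps~\cite{XY}, but independent sampling lacks this property. Under independent sampling, linear rates in expectation are classical when strong convexity or a Polyak--{\L}ojasiewicz inequality holds globally~\cite{Nes,KNS}.

Under local conditions, Chorobura and Necoara~\cite{CN} obtain rates that hold with high probability from some iteration on. Yang, Jiang, Liu and Yue~\cite{YJLY} prove asymptotic almost sure rates, and they question the use of expectations under local error bounds. These rates are asymptotic, and do not estimate the chance of leaving a prescribed ball.

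The closest escape estimates that we know concern stochastic gradient descent (SGD). An and Lu~\cite{AL} apply Markov's inequality to the path length. Liu et al.~\cite{Liu} obtain a bound that is linear in the initial distance to the solutions. SGD is not monotone, so our theorems do not apply to it. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering\small
\caption{Guarantees under local conditions (uniform sampling for VBSCD)}\label{tab}
\begin{tabular}{|p{2.7cm}|p{5.4cm}|p{6.6cm}|}
\hline
{\bf Paper}&{\bf Method and condition}&{\bf Result}\\ \hline
Zhao, Zhu \cite{ZZ}&VBSCD; LS-EB near a point&Escape probability $0$ is asserted (see Theorem~\ref{t:fail})\\ \hline
Liu et al. \cite{Liu}&SGD; interpolation, quadratic growth and aiming conditions on a ball&Escape probability $O(\dist(x^0,\arg\min F)/r)$\\ \hline
Yang et al. \cite{YJLY}&Monotone randomized methods; local error bounds&Asymptotic almost sure rates\\ \hline
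This paper&VBSCD; LS-EB on $\mathfrak B$&$\PP(\mathcal E)\le2^{-(H-31\kappa)_+}$; examples with $\PP(\mathcal E)\ge2^{-(H-\kappa/48)_+}$ in the range \eqref{class}\\ \hline
\end{tabular}
\end{table}

Two ingredients of our proof are known. The passage from LS-EB to a KL inequality appears in Zhu and Deng~\cite{ZD}. Exponential supermartingales built from a smooth function of the norm are the usual route to dimension-free tail bounds; see Pinelis~\cite{Pin}. The new step is Lemma~\ref{l:key}, which weighs displacement against decrease of $F$ with no loss in the exponent.

\subsection{Main contributions and outline of this paper}
The exponent $H$ has a simple meaning. Moving a distance $r$ in $j$ steps lowers $F$ by at least $ar^2/j$, so an escape takes at least $H$ steps. Suppose one block does the moving, while a single update of a second block would stop it. Under uniform sampling the first block must then win about $H$ fair coin tosses in a row. We prove that no other mechanism, with any number of blocks, improves on this by more than a factor $e^{O(\kappa)}$.

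Section~\ref{s2} collects deterministic estimates for one iteration. Section~\ref{s3} proves, under Assumptions~\ref{a1} and~\ref{a2} and LS-EB, that $\PP(\mathcal E)\le e^{21\kappa}(1+q)^{-H}$. It also bounds the expected gap and treats general KL functions. Section~\ref{s4} shows that, in the parameter range~\eqref{class}, the factor $(1+q)^{-H}$ is exact for every sampling distribution. For uniform sampling the order of the term in $\kappa$ is exact as well. The same examples disprove \cite[Theorem~4.3(i),(ii)]{ZZ}.

\section{Basic properties of the coordinate Bregman steps}\label{s2}
Fix $x\in\operatorname{dom}F$, and a kernel $K$ and step size $\epsilon$ as in Assumption~\ref{a2}. Let $x+s_i$ be the next iterate if block $i$ is drawn. The vector $s_i\in\RR^n$ is supported on block $i$. Put
\[
d_i=F(x)-F(x+s_i),\qquad s=\sum_is_i,\qquad d=\sum_id_i .
\]

\begin{proposition}[Global properties of the steps]\label{p:step}
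Under Assumptions~\ref{a1} and~\ref{a2}:
\begin{itemize}
\item[{\rm(i)}] $F(x+ts_i)\le F(x)-at^2\|s_i\|^2$ for $t\in[0,1]$. In particular $d_i\ge a\|s_i\|^2$ and $d\ge a\|s\|^2$.
\item[{\rm(ii)}] $0\le F(x)-F(x+s)\le(1+L/a)d$.
\item[{\rm(iii)}] $\dist(0,\partial F(x+s))\le A\|s\|$.
\end{itemize}
\end{proposition}

\begin{proof}
The function $\Phi(z)=\langle\nabla f(x),z\rangle+g(x+z)-g(x)+\frac1\epsilon D(x,x+z)$ is block-separable and vanishes at $0$. It is strongly convex with modulus $\mu=m/\epsilon-\rho>0$. Its minimizer is $s$, and its minimizer over block $i$ is $s_i$.
\begin{itemize}
\item[(i)] We have $\Phi(ts_i)\le t\Phi(s_i)\le-\frac\mu2t\|s_i\|^2\le-\frac\mu2t^2\|s_i\|^2$. The descent lemma on block $i$ gives
\[
F(x+ts_i)-F(x)\le\Phi(ts_i)+\Big(\frac{L_b}2-\frac m{2\epsilon}\Big)t^2\|s_i\|^2\le-at^2\|s_i\|^2 .
\]
The $s_i$ are orthogonal, so $\|s\|^2=\sum_i\|s_i\|^2$.
\item[(ii)] The same computation with $s$ and $L$ gives $F(x+s)-F(x)\le-(\frac m\epsilon-\frac{L+\rho}2)\|s\|^2\le0$. Since $g$ is separable,
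\[
F(x)-F(x+s)-d=\sum_i[f(x+s_i)-f(x)]-[f(x+s)-f(x)].
\]
The first-order terms on the right cancel, and the remainders total at most $L\|s\|^2\le Ld/a$.
\item[(iii)] By $0\in\partial\Phi(s)$, the vector $\nabla f(x+s)-\nabla f(x)-\frac1\epsilon[\nabla K(x+s)-\nabla K(x)]$ belongs to $\partial F(x+s)$.\qedhere
\end{itemize}
\end{proof}

An error bound forces the total available decrease $d$ to be large, provided that $x$ is not too close to the boundary of $\mathbb B$.

\begin{proposition}[Total decrease under a local error bound]\label{p:total}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $\Delta=F(x)-\Fb$ satisfy
\begin{equation}\label{inside}
0<\Delta\le\delta,\qquad\|x-x^0\|+\sqrt{\Delta/a}<r .
\end{equation}
Then $d\ge\sigma(\Delta)$, where the nondecreasing function $\sigma$ is given by
\begin{itemize}
\item[{\rm(i)}] $\sigma(t)=t/\kappa$, if LS-EB holds on $\mathfrak B$;
\item[{\rm(ii)}] $\sigma(t)=\min\big\{\frac{at}{2(a+L)},\frac a{A^2\varphi'(t/2)^2}\big\}$, if KL holds on $\mathfrak B$.
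\end{itemize}
\end{proposition}

\begin{proof}
In both cases $\sigma(\Delta)\le\Delta$, so we may assume $d<\Delta$. Then $\|s\|<\sqrt{\Delta/a}$, so $y=x+s$ lies in $\mathbb B$. Also $F(y)\le F(x)$. Hence either $F(y)\le\Fb$ or $y\in\mathfrak B$.
\begin{itemize}
\item[(i)] Suppose $y\in\mathfrak B$. Take $\zeta\in\partial F(y)$ with $\|\zeta\|\le A\|s\|$, and $z\in[F\le\Fb]$ with $\|z-y\|\le c_0\|\zeta\|$. Since $F+\frac{L+\rho}2\|\cdot\|^2$ is convex,
\[
F(y)-\Fb\le\langle\zeta,y-z\rangle+\frac{L+\rho}2\|y-z\|^2\le c_1\|\zeta\|^2\le c_1A^2d/a .
\]
The bound $F(y)-\Fb\le c_1A^2d/a$ is trivial if $F(y)\le\Fb$. Adding Proposition~\ref{p:step}(ii) gives $\Delta\le\kappa d$.
\item[(ii)] If $F(y)-\Fb\le\Delta/2$, then $\Delta/2\le(1+L/a)d$. Otherwise $y\in\mathfrak B$ and, as $\varphi'$ is nonincreasing, $1\le\varphi'(\Delta/2)A\|s\|\le\varphi'(\Delta/2)A\sqrt{d/a}$.\qedhere
\end{itemize}
\end{proof}

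\section{Escape analysis for VBSCD}\label{s3}
For $X\in\RR^n$ and $\theta>1$ define
\[
R(X)=\sqrt{(4/q)^2+\|X\|^2},\qquad Z(\theta)=\frac8{\theta^2}+\frac2\theta\log\frac\theta{\theta-1}.
\]
The function $Z$ is a continuous decreasing bijection from $(1,\infty)$ onto $(0,\infty)$. Let $\Theta$ be its inverse. Then
\begin{equation}\label{Theta}
\int_0^\infty[\Theta(z)-1]\,dz=\int_1^\infty Z(\theta)\,d\theta=8+\frac{\pi^2}3<11.3,\qquad\Theta(z)-1\le\sqrt{10/z}.
\end{equation}
The integral is evaluated by substituting $t=1/\theta$. The last bound follows from $Z(\theta)\le10/(\theta-1)^2$.

\begin{lemma}[One-step exponential inequality]\label{l:key}
Let $X\in\RR^n$ and $\theta>1$. For each $i$, let $S_i\in\RR^n$ be supported on block $i$ and let $e_i\ge\|S_i\|^2$. If $\beta\sum_ie_i\ge Z(\theta)$, then
\[
\sum_ip_i\exp(G_i)\le1,\qquad\mbox{where}\quad G_i=2\beta[R(X+S_i)-R(X)]-\beta\theta e_i .
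\]
\end{lemma}

\begin{proof}
Put $w_i=\|X_i\|^2/R(X)^2$ and $\gamma_i=1-q(1-w_i)/4$. Then $\sum_iw_i\le1$ and $\gamma_i\ge3/4$.

\emph{Step 1: the increment of $R$.} Consider
\[
\psi(t)=\big(R(X)^2-\|X_i\|^2+(\|X_i\|+t)^2\big)^{1/2},\qquad t\ge0.
\]
It is increasing, with $\psi(0)=R(X)$ and $\psi'(0)=\sqrt{w_i}$. Moreover
\[
\psi''(t)=\frac{R(X)^2-\|X_i\|^2}{\psi(t)^3}\le\frac{1-w_i}{R(X)}\le1-\gamma_i .
\]
Since $R(X+S_i)\le\psi(\sqrt{e_i})$ and $\theta>1$, we get
\begin{equation}\label{G}
G_i\le\beta\big[2\sqrt{w_ie_i}+(1-\gamma_i)e_i-\theta e_i\big]\le\beta\big[2\sqrt{w_ie_i}-\theta\gamma_ie_i\big]\le\frac{\beta w_i}{\theta\gamma_i}.
\end{equation}

\emph{Step 2: a bound for each block.} The function $\chi(z)=z/\log(1+z)=\int_0^1(1+z)^t\,dt$ is concave. Chebyshev's integral inequality gives
\[
\chi'(q)=\frac1{1+q}\int_0^1t(1+q)^t\,dt\ge\frac{\chi(q)}{2(1+q)}\ge\frac{\chi(q)}4 .
\]
Hence $\chi(qw_i)\le\chi(q)-\chi'(q)q(1-w_i)\le\gamma_i\chi(q)$, which yields $\beta w_i/\gamma_i\le\log(1+qw_i)$. By~\eqref{G} and Bernoulli's inequality,
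\[
G_i\le U_i:=\frac1\theta\log(1+qw_i),\qquad0\le\exp(U_i)-1\le\frac{qw_i}\theta .
\]

\emph{Step 3: the blocks cannot all attain this bound.} Let $\Gamma_i=U_i-G_i\ge0$ and $\Gamma=\sum_i\Gamma_i$. Insert $2\sqrt{w_ie_i}\le\theta e_i/4+4w_i/\theta$ and $\gamma_i\ge3/4$ into the second bound in~\eqref{G}. Since $\beta\le1$,
\[
\Gamma\ge-\sum_iG_i\ge\frac{\theta\beta}2\sum_ie_i-\frac4\theta\ge\frac\theta2Z(\theta)-\frac4\theta=\log\frac\theta{\theta-1}.
\]
Therefore $\sum_i[1-\exp(-\Gamma_i)]\ge1-\exp(-\Gamma)\ge1/\theta$. Finally, $U_i\ge0$ gives
$\exp(G_i)-1\le[\exp(U_i)-1]-[1-\exp(-\Gamma_i)]$, and so
\[
\sum_ip_i[\exp(G_i)-1]\le\frac{p_{\max}\,q}\theta-\frac{p_{\min}}\theta=0.\qedhere
\]
\end{proof}

Write $\Delta_k=F(x^k)-\Fb$. This sequence is nonincreasing. Define the stopping time
\[
\tau=\inf\big\{k:\ \Delta_k\ge0\ \mbox{ and }\ \|x^k-x^0\|+\sqrt{\Delta_k/a}\ge r\big\}.
\]
Then $\mathcal E\subset\{\tau<\infty\}$. If $k<\tau$ and $\Delta_k>0$, then $x^k$ satisfies~\eqref{inside}.

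\begin{proposition}[Exponential moment at the stopping time]\label{p:mom}
Let Assumptions~\ref{a1} and~\ref{a2} hold, together with LS-EB or KL on $\mathfrak B$, and let $\sigma$ be as in Proposition~\ref{p:total}. Put
\[
\widetilde\sigma(t)=\frac H\delta\,\sigma\Big(\frac{\delta t}H\Big),\qquad I=\beta\int_0^H\big[\Theta(\beta\widetilde\sigma(t))-1\big]\,dt .
\]
Then
\[
\PP(\tau<\infty)\le\EE\Big[\exp\Big(\frac{\beta H\Delta_\tau}{2\delta}\Big)\mathbf1_{\tau<\infty}\Big]\le e^{9.4+I}(1+q)^{-H}.
\]
\end{proposition}

\begin{proof}
The first inequality holds because $\Delta_\tau\ge0$. For the second we may assume $I<\infty$. Rescale by
\[
X^k=\frac Hr(x^k-x^0),\qquad Y_k=\frac H\delta\Delta_k,\qquad S_i=\frac Hrs_i,\qquad e_i=\frac H\delta d_i,
\]
where $s_i$ and $d_i$ are computed at $x^k$. Then $Y_0=H$, and $e_i\ge\|S_i\|^2$ by Proposition~\ref{p:step}(i). Let
\[
\Psi(Y)=\beta\int_0^Y\Theta(\beta\widetilde\sigma(t))\,dt,\qquad
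V_k=\begin{cases}\exp\big(2\beta R(X^k)+\Psi(Y_k)\big),&Y_k\ge0,\\0,&Y_k<0.\end{cases}
\]
We claim that $V_{\min\{k,\tau\}}$ is a supermartingale. Condition on $i(0),\dots,i(k-1)$ and suppose $k<\tau$.

If $Y_k\le0$, every step either vanishes or leads to $Y_{k+1}<0$. In both cases $V_{k+1}\le V_k$.

If $Y_k>0$, put $\theta=\Theta(\beta\widetilde\sigma(Y_k))$. Proposition~\ref{p:total} gives $\beta\sum_ie_i\ge\beta\widetilde\sigma(Y_k)=Z(\theta)$. The integrand of $\Psi$ is nonincreasing, so $\Psi(Y_k-e_i)\le\Psi(Y_k)-\beta\theta e_i$ when $e_i\le Y_k$. Thus $V_{k+1}\le V_k\exp(G_i)$ if block $i$ is drawn. This also holds when $e_i>Y_k$, since then $V_{k+1}=0$. Lemma~\ref{l:key} proves the claim.

By Fatou's lemma and $2\beta R(0)=8\beta/q\le8$,
\[
\EE[V_\tau\mathbf1_{\tau<\infty}]\le V_0\le\exp(8+\beta H+I).
\]
On $\{\tau<\infty\}$ we have $R(X^\tau)\ge\|X^\tau\|\ge H-\sqrt{Y_\tau}$ and $\Psi(Y_\tau)\ge\beta Y_\tau$. Using $2\sqrt Y\le2+Y/2$, we obtain
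\[
V_\tau\ge\exp(2\beta H-2\beta+\beta Y_\tau/2).
\]
The result follows because $8+2\beta<9.4$.
\end{proof}

\begin{theorem}[Escape probability and expected gap under LS-EB]\label{t:up}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let LS-EB hold on $\mathfrak B$. Put $\varepsilon_H=e^{21\kappa}(1+q)^{-H}$.
\begin{itemize}
\item[{\rm(i)}] $\PP(\mathcal E)\le\varepsilon_H$. For uniform sampling, $\PP(\mathcal E)\le2^{-(H-31\kappa)_+}$.
\item[{\rm(ii)}] For all $k\ge0$,
\[
\EE\big(F(x^k)-\Fb\big)_+\le\Big(1-\frac{p_{\min}}\kappa\Big)^k\delta+\frac\delta{qH}\,\varepsilon_H .
\]
\item[{\rm(iii)}] Suppose also that $F\ge\Fb$ on $\mathbb B$. With probability at least $1-\varepsilon_H$, all iterates lie in $\mathbb B$ and converge $R$-linearly to a point of $[F\le\Fb]$.
\end{itemize}
\end{theorem}

\begin{proof}
Here $\widetilde\sigma(t)=t/\kappa$, so $I\le11.3\kappa$ by~\eqref{Theta}. As $\kappa\ge1$, we have $9.4+I\le20.7\kappa$.
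\begin{itemize}
\item[(i)] Proposition~\ref{p:mom} gives $\PP(\tau<\infty)\le\varepsilon_H$. For $q=1$, use $e^{21}<2^{31}$.
\item[(ii)] If $k<\tau$ and $\Delta_k>0$, the conditional expectation of $\Delta_k-(\Delta_{k+1})_+$ is
\[
\sum_ip_i\min\{d_i,\Delta_k\}\ge p_{\min}\min\{d,\Delta_k\}\ge p_{\min}\Delta_k/\kappa .
\]
By induction,
\begin{equation}\label{rate}
\EE[(\Delta_k)_+\mathbf1_{\tau\ge k}]\le(1-p_{\min}/\kappa)^k\delta .
\end{equation}
On $\{\tau<k\}$ we have $(\Delta_k)_+\le\Delta_\tau=\delta Y_\tau/H$. Also $Y\le\frac2{e\beta}e^{\beta Y/2}\le\frac{1.1}qe^{\beta Y/2}$ for $Y\ge0$. Since $1.1<e^{0.3}$, Proposition~\ref{p:mom} yields $\EE[\Delta_\tau\mathbf1_{\tau<\infty}]\le\delta\varepsilon_H/(qH)$.
\item[(iii)] Work on $\{\tau=\infty\}$ and assume inductively that $\Delta_k\ge0$. Then $\sqrt{\Delta_k/a}<r-\|x^k-x^0\|$. If $\|s_i\|>\sqrt{\Delta_k/a}$, choose $t\in(0,1]$ with $t\|s_i\|$ strictly between these two numbers. By Proposition~\ref{p:step}(i), $x^k+ts_i$ is then a point of $\mathbb B$ below the level $\Fb$, a contradiction. So $\|x^{k+1}-x^k\|\le\sqrt{\Delta_k/a}$, whence $x^{k+1}\in\mathbb B$ and $\Delta_{k+1}\ge0$.

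By~\eqref{rate}, for $1-p_{\min}/\kappa<\lambda<1$ the series $\sum_k\lambda^{-k}\Delta_k$ converges almost surely on $\{\tau=\infty\}$. The steps therefore decay geometrically. The limit lies in $[F\le\Fb]$ by lower semicontinuity.\qedhere
\end{itemize}
\end{proof}

The error bound affects only the factor in front of $(1+q)^{-H}$. For small $\delta$, a much weaker condition gives the same leading exponent.

\begin{theorem}[Escape probability under KL]\label{t:kl}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let KL hold on $\mathfrak B$ with $\varphi$. Then
\[
\PP(\mathcal E)\le e^{10}(1+q)^{-H\left(1-\frac{4\ell(\delta)}{r\sqrt q}\right)},\qquad
\ell(\delta)=\frac{2A\varphi(\delta/2)+\sqrt{8(a+L)\delta}}a .
\]
With $r$, $\varphi$ and the other constants fixed, the bound is $(1+q)^{-(1-o(1))H}$ as $\delta\to0$.
\end{theorem}

\begin{proof}
Proposition~\ref{p:total}(ii) gives $(a\sigma(t))^{-1/2}\le\frac1a\big[\sqrt{2(a+L)/t}+A\varphi'(t/2)\big]$. The integral of the right side over $(0,\delta)$ is $\ell(\delta)$. By~\eqref{Theta} and a change of variables,
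\[
I\le\sqrt{10\beta}\int_0^H\frac{dt}{\sqrt{\widetilde\sigma(t)}}=\sqrt{10\beta}\,\frac Hr\int_0^\delta\frac{dt}{\sqrt{a\sigma(t)}}\le\beta H\,\frac{4\ell(\delta)}{r\sqrt q}.
\]
The last step uses $10/\beta\le16/q$. Now apply Proposition~\ref{p:mom}.
\end{proof}

\section{Lower bounds for VBSCD}\label{s4}
In this section $K^k=\frac12\|\cdot\|^2$, the step size $\epsilon$ is constant, and for some $\Lambda>0$
\begin{equation}\label{class}
L_b=\rho=\Lambda,\qquad L=2\Lambda,\qquad0<\epsilon\le\frac1{4\Lambda},\qquad c_0\ge\frac4\Lambda .
\end{equation}
Assumption~\ref{a2} holds with $m=M=1$. We have $a=1/\epsilon-\Lambda\ge3\Lambda$, $A=a+3\Lambda\le2a$ and $c_1\le\frac74\Lambda c_0^2$. Consequently
\begin{equation}\label{J}
J:=a\Lambda c_0^2\ge48,\qquad\kappa\le\tfrac53+7J\le8J .
\end{equation}

\subsection{A family of examples}
Fix $r,\delta>0$ and the sampling distribution. Number the blocks so that $p_1=p_{\max}$ and $p_2=p_{\min}$. All blocks are scalar, and we write $x=(u,v,z)$ with $z\in\RR^{N-2}$. Define $\alpha,h,y>0$ by
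\[
\alpha=1/c_0,\qquad ah(r+h)=\delta,\qquad y=ah/\alpha .
\]
Call the numbers $0$ and $\pm2^jy$, $j\in\mathbb Z$, \emph{nodes}. Let $\Pi(v)$ be the piecewise linear interpolant of $v^2$ at the nodes. It is convex and even, and $\Pi(v)\ge v^2$. With $t(u)=(|u|-r)_+$, set
\begin{equation}\label{ex}
\begin{aligned}
f(x)&=\frac\Lambda2u^2-\alpha uv,\\
g_1(u)&=-\frac\Lambda2u^2+\alpha y\,t(u)+a\,t(u)^2,\\
g_2(v)&=\alpha r|v|+\frac{\alpha^2}av^2+\frac\Lambda2\big(\Pi(v)-v^2\big),\\
g_i(x_i)&=\frac\Lambda2x_i^2\qquad(i\ge3).
\end{aligned}
\end{equation}
While $v=y$, updates of $u$ move the iterate parallel to the solution set in equal steps. Near $u=r$, a kink of $\Pi$ holds $v$ in place, so the last steps need no luck.

\begin{proposition}[Properties of the example]\label{p:ex}
For the problem~\eqref{ex}:
\begin{itemize}
\item[{\rm(i)}] Assumption~\ref{a1} holds with the constants~\eqref{class}. The function $F$ is continuous and level-bounded, $F^*=0$, and the solution set is $[-r,r]\times\{0\}$.
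\item[{\rm(ii)}] $\dist(x,[F\le0])\le c_0\dist(0,\partial F(x))$ whenever $|u|<r$.
\item[{\rm(iii)}] If $|u|\le r$ and $0<v\le y$, an update of block $1$ replaces $u$ by $\min\{u+\alpha v/a,\,r\}$.
\item[{\rm(iv)}] If $v$ is a positive node and $0\le r-u\le(J/4-2)\alpha v/a$, an update of block $2$ leaves $v$ unchanged.
\end{itemize}
\end{proposition}

\begin{proof}
\begin{itemize}
\item[(i)] The Hessian of $f$ has norm at most $\Lambda+\alpha\le2\Lambda$, and its diagonal entries are $\Lambda$ or $0$. Each $g_i+\frac\Lambda2(\cdot)^2$ is finite and convex. With $t=t(u)$,
\[
\alpha(r|v|-uv)\ge-\alpha t|v|\ge-\frac a2t^2-\frac{\alpha^2}{2a}v^2 .
\]
Hence $F\ge\frac a2t^2+\frac{\alpha^2}{2a}v^2+\frac\Lambda2\|z\|^2$. Also $F=0$ where $t$, $v$ and $z$ vanish.
\item[(ii)] The distance to the solution set is $(v^2+\|z\|^2)^{1/2}$. Every subgradient has $u$-component $-\alpha v$ and $z$-component $\Lambda z$, and $\Lambda\ge\alpha$.
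\item[(iii)] Up to a constant, the subproblem in the new value $u'$ is
\[
-\alpha v(u'-u)+\frac a2(u'-u)^2+\alpha y\,t(u')+a\,t(u')^2 .
\]
If $u+\alpha v/a\le r$, that point is the minimizer. Otherwise the subdifferential at $u'=r$, which is $-\alpha v+a(r-u)+[0,\alpha y]$, contains $0$.
\item[(iv)] The subproblem is strongly convex, so $v$ is unchanged exactly when $\alpha u\in\partial g_2(v)$. At a positive node the one-sided slopes of $\Pi$ are $3v/2$ and $3v$. Thus
\[
\partial g_2(v)=\alpha r+\frac{2\alpha^2v}a+\Big[-\frac{\Lambda v}4,\frac{\Lambda v}2\Big].
\]
For $u\le r$, this interval contains $\alpha u$ if and only if $\alpha(r-u)\le\Lambda v/4-2\alpha^2v/a$. The right side equals $(J/4-2)\alpha^2v/a$.\qedhere
\end{itemize}
\end{proof}

\subsection{The worst-case escape probability and limiting error}
Fix the constants~\eqref{class}, the numbers $r,\delta>0$, and a sampling distribution on $N\ge2$ blocks. Consider all level-bounded problems satisfying Assumption~\ref{a1}, and all initial points with $F(x^0)-F^*=\delta$, for which LS-EB holds on $\mathfrak B$ at the level $\Fb=F^*$ with constant $c_0$. Over this class define
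\[
\mathbf P=\sup\PP(\mathcal E),\qquad\mathbf G=\sup\lim_{k\to\infty}\EE[F(x^k)-F^*].
\]

\begin{theorem}[Two-sided bounds]\label{t:sharp}
In this setting:
\begin{itemize}
\item[{\rm(i)}] $(1+q)^{-(H-\kappa/48)_+}\le\mathbf P\le e^{21\kappa}(1+q)^{-H}$.
\item[{\rm(ii)}] $\displaystyle\frac\delta{H+2}(1+q)^{-(H-\kappa/48)_+}\le\mathbf G\le\frac\delta{qH}\,e^{21\kappa}(1+q)^{-H}$.
\item[{\rm(iii)}] For uniform sampling,
\[
2^{-(H-\kappa/48)_+}\le\mathbf P\le2^{-(H-31\kappa)_+}.
\]
Thus, for $0<\omega<1$, the guarantee $\mathbf P\le\omega$ holds if $ar^2/\delta\ge31\kappa+\log_2(1/\omega)$, and only if $ar^2/\delta\ge\kappa/48+\log_2(1/\omega)$.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds come from Theorem~\ref{t:up}. For the lower bounds, start~\eqref{ex} at $x^0=(0,y,0)$. Then $F(x^0)=\alpha ry+\alpha^2y^2/a=ah(r+h)=\delta$, so the instance belongs to the class by Proposition~\ref{p:ex}(i),(ii). Moreover
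\begin{equation}\label{rh}
H=\frac{(r/h)^2}{r/h+1}\ge\frac rh-1 .
\end{equation}
Let $j_0=\big(\lceil r/h+2-J/4\rceil\big)_+$. By~\eqref{rh} and~\eqref{J},
\[
j_0\le(H+4-J/4)_+\le(H-J/6)_+\le(H-\kappa/48)_+ .
\]
Draws of blocks $i\ge3$ change nothing. Consider the event that the first $j_0$ draws lying in $\{1,2\}$ all equal $1$. Its probability is $(p_1/(p_1+p_2))^{j_0}=(1+q)^{-j_0}$.

After those draws, Proposition~\ref{p:ex}(iii) gives $v=y$ and $0\le r-u\le(J/4-2)h$. From then on, by parts (iii) and (iv), block $2$ never moves and each draw of block $1$ replaces $u$ by $\min\{u+h,r\}$. So almost surely on this event, the iterates reach $(r,y,0)$ and stay there. This point is at distance $r$ from $x^0$, and by~\eqref{rh}
\[
F(r,y,0)=ah^2=\frac\delta{r/h+1}\ge\frac\delta{H+2}.
\]
All the lower bounds follow.
\end{proof}

In particular $\delta\log\mathbf P\to-ar^2\log(1+p_{\min}/p_{\max})$ as $\delta\to0$. On this class, uniform sampling is the only distribution with the best exponent.

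\subsection{Failure of convergence in expectation near a global minimum}
The instance used above depends on $\delta$. However, each fixed instance already fails from starting points arbitrarily close to a solution.

\begin{theorem}[No starting neighborhood is small enough]\label{t:fail}
Fix any problem~\eqref{ex}. For every $x^0=(u^0,v^0,z^0)$ with $|u^0|<r$ and $0<|v^0|\le y$,
\[
\PP\big(\|x^k\|\ge r\mbox{ for all large }k\big)>0\qquad\mbox{and}\qquad\lim_{k\to\infty}\EE F(x^k)>F^*.
\]
\end{theorem}

\begin{proof}
Both $f$ and $g$ are even, so we may assume $v^0>0$. With positive probability the first $\lceil2ra/(\alpha v^0)\rceil$ draws all equal $1$. After them, $u=r$ and $v=v^0$.

Let $\underline v$ be a positive node with $\underline v\le v^0$. At $u=r$ the update of block $2$ is
\[
T(v)=\arg\min_{v'}\Big\{g_2(v')-\alpha rv'+\frac{(v'-v)^2}{2\epsilon}\Big\}.
\]
Adding the optimality inequalities for two inputs gives $(T(v_1)-T(v_2))(v_1-v_2)\ge0$, so $T$ is nondecreasing. By Proposition~\ref{p:ex}(iv), $T$ fixes $\underline v$ and $y$. It therefore maps $[\underline v,y]$ into itself. With Proposition~\ref{p:ex}(iii), this shows that every update preserves the set $\{u=r,\ \underline v\le v\le y\}$. On this set $\|x\|\ge r$ and $F\ge\alpha^2\underline v^2/a>0=F^*$.
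\end{proof}

\begin{remark}
With uniform sampling, the example satisfies all hypotheses of \cite[Theorem~4.3]{ZZ} at the global minimum $\overline x=0$, for any $\eta<r$ and any $\nu$. Parts (i) and (ii) of that theorem are therefore false. The faulty step is \cite[Lemma~4.1]{ZZ}, which infers a deterministic almost sure bound from a bound in expectation. Theorem~\ref{t:up} is a valid replacement, and Theorem~\ref{t:sharp} shows that its error terms are needed.
\end{remark}

\begin{remark}
The base $2$ cannot be replaced by a larger absolute constant even for smooth problems. Take $N=2$, $g=0$, $\rho=0$ and $r'>r$. Let $f\ge0$ be level-bounded, have a Lipschitz gradient, and equal $(r'-u)v^2$ on $[-r,r]\times[-2r,2r]$. Start at $(0,v^0)$ with $0<v^0\le r$. Then LS-EB holds on $\mathfrak B$ with $c_0=1/(2(r'-r))$.

Until $v$ is drawn, each update of $u\le r$ adds $\epsilon\delta/r'$. Under uniform sampling this gives $\PP(\mathcal E)\ge2^{-\lceil rr'/(\epsilon\delta)\rceil}$. The ratio of $rr'/(\epsilon\delta)$ to $H$ is $(r'/r)(1-\epsilon L_b/2)^{-1}$. It is arbitrarily close to $1$ if $r'$ is taken near $r$ and then $\epsilon$ small.
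\end{remark}

\begin{remark}
The constants $31$ and $1/48$ are not optimized. For a fixed step size, we have proved the constant $a$ in the exponent exact only in the range~\eqref{class}. For nonuniform sampling, the terms in $\kappa$ in the exponents of Theorem~\ref{t:sharp}(i) differ by a factor of order $1/q$.
\end{remark}

\end{document}
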